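# On Performance Estimation of Bregman Methods with Entropy Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For relatively smooth convex minimization, we study the best dimension-free constant $\tau$ in the bound $f(x_{\rm out})-f(x_*)\le \tau L D_h(x_*,x_0)$. For every fixed-step method made of explicit and implicit mirror steps, the Shannon entropy on the simplex is a worst possible kernel, and $\tau$ is the value of a linear program. If the step $x\mapsto(x_0+x)/2$ is also allowed, approximating $\tau$ within any constant factor is NP-hard for the Shannon entropy and algorithmically impossible for the von Neumann entropy. We also show that, with explicit step $1/L$, the Bregman proximal point subgradient method has the smallest constant among all randomized algorithms using the same proximal oracle. The lower bounds let the dimension grow.

## 1 Preliminaries

### 1.1 Bregman divergence

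**Definition 1 (Kernel)** [2] A kernel is a convex function $h$ with finite-dimensional domain $C$ that is of Legendre type on the affine hull of $C$. Gradients are taken within this hull. For $x\in C$ and $y\in\operatorname{ri}C$, put $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Definition 2 (Relative smoothness)** [3,4] A convex function $f:C\to\mathbb R$ is $L$-smooth relative to $h$ when $Lh-f$ is convex.

Such an $f$ is differentiable on $\operatorname{ri}C$, because $f$ and $Lh-f$ are convex and have a differentiable sum.

Two kernels play a special role:

- the Shannon entropy $h(x)=\sum_i x_i\log x_i$ on the simplex $\Delta_d$;
- the von Neumann entropy $h(X)=\operatorname{Tr}X\log X$ on the complex $d\times d$ density matrices.

For both, $D_h$ is jointly convex and satisfies the Pinsker and Hellinger bounds (see [5]; the latter follows from Klein's inequality)

$$D_h(X,Y)\ge\tfrac12(\operatorname{Tr}|X-Y|)^2,\qquad D_h(X,Y)\ge\operatorname{Tr}(\sqrt X-\sqrt Y)^2. \tag{1}$$

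### 1.2 Problem setup

An *instance* of the problem $\min_{x\in C}f(x)$ is a tuple $(h,f,x_0,x_*)$ with the following properties.

**Assumption 1**

- $h$ is a kernel and $x_0\in\operatorname{ri}C$.
- $f$ is convex and $L$-smooth relative to $h$.
- $x_*\in C\setminus\{x_0\}$ minimizes $f$.
- Every step of the method under study has a solution in $\operatorname{ri}C$.

Dividing $f$ by $L$, we take **$L=1$** throughout. Let $\mathcal A$ be the class of all instances. Let $\mathcal S$ and $\mathcal Q$ be the subclasses with the Shannon and von Neumann kernels, in all dimensions, started at the uniform distribution and at $I/d$ respectively.

### 1.3 Method

**Definition 3 (Fixed-step method)** A fixed-step method $\mathsf M$ is a finite list of steps with rational coefficients, producing points $x_1,\dots,x_N$. Each step is either a *mirror step*

$$\nabla h(x_k)=\sum_{j<k}a_{kj}\nabla h(x_j)-\sum_{j\le k}b_{kj}\nabla f(x_j),\qquad \sum_{j<k}a_{kj}=1,\quad b_{kk}\ge0,$$

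or an *averaging step* $x_k=(x_0+x_j)/2$ with $j<k$. The output is a prescribed convex combination $x_{\rm out}=\sum_k\theta_kx_k$. A *mirror method* is one with no averaging steps.

A mirror step is explicit if $b_{kk}=0$ and proximal otherwise. Its solution is unique by strict convexity. Mirror methods include mirror descent, the proximal point method, mirror-prox, and their variants with momentum in the dual space. The averaging step is a form of the fixed-share update of [6].

The *rate* of $\mathsf M$ on a class $\mathcal K$ is

$$\tau_{\mathcal K}(\mathsf M)=\sup_{\mathcal K}\frac{f(x_{\rm out})-f(x_*)}{D_h(x_*,x_0)}.$$

Computing it is the performance estimation problem (PEP).

Our starting point is the following method, which Xu [1] analyzes by PEP with equal proximal and explicit step sizes.

> **Algorithm 1: Bregman proximal point subgradient method (BPPSG)**
>
> **Input:** $x_0$ and $\lambda_1,\dots,\lambda_N\ge0$. **Output:** $x_N$.
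>
> **for** $k=1,\dots,N$ **do**
>
> $\qquad\nabla h(y_k)=\nabla h(x_{k-1})-\lambda_k\nabla f(y_k)$
>
> $\qquad\nabla h(x_k)=\nabla h(y_k)-\nabla f(y_k)$

Write $x^+$ for the result of the explicit step of length one from $x$, and $y$ for the result of the proximal step of length $\lambda$. For every $u\in C$, the standard three-point inequalities [3,7] are

$$f(x^+)-f(u)\le D_h(u,x)-D_h(u,x^+),\qquad \lambda(f(y)-f(u))\le D_h(u,x)-D_h(u,y). \tag{2}$$

Taking $u=x$ shows that neither step increases $f$.

### 1.4 Results and earlier work

For the Euclidean kernel, PEP is a semidefinite program [8,9]. Dragomir, Taylor, d'Aspremont and Bolte [10] extended it to Bregman methods by letting the adversary choose the kernel, as is also done in [1]. The resulting worst cases use kernels built for the purpose [10,11]. Dragomir [12] studied the entropy on the orthant, where PEP leads to a cone of Kullback–Leibler divergences. We ask what the all-kernel PEP loses for the two normalized entropies, and whether an exact PEP for them can be solved.

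- **Theorem 1.** For mirror methods nothing is lost: $\tau_{\mathcal S}=\tau_{\mathcal Q}=\tau_{\mathcal A}$, and this number is computable in polynomial time.
- **Theorem 2.** BPPSG has the exactly optimal dimension-free constant for its oracle, already on the simplex.
- **Theorem 3.** With averaging steps, $\tau_{\mathcal S}$ is NP-hard to approximate and $\tau_{\mathcal Q}$ cannot be approximated by any algorithm.

The closest results to Theorem 2 concern gradient oracles. The lower bound of [10] is within a factor of about two of mirror descent, for span-type algorithms and an adversarial kernel. Aguirre and Ostrovskii [13] prove a lower bound of order $L/N$ for both entropies in dimension of order $N^2$, against the upper bound $L\log d/N$. Theorem 2 recovers the factor $\log d$ with the exact constant, and it covers proximal oracles and randomization. It needs much larger dimension, so it does not contain their result.

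## 2 Convergence rate through PEP

### 2.1 PEP formulation

Unrolling a mirror method gives

$$\nabla h(x_k)=\nabla h(x_0)-\sum_{j\le k}H_{kj}g_j,\qquad g_j=\nabla f(x_j), \tag{3}$$

where $H_{kk}\ge0$ and row $0$ of $H$ is zero.

Say that step $k$ *repeats* $j<k$ if

$$\sum_{i<k}H_{ki}g_i+H_{kk}g_j=\sum_{i\le j}H_{ji}g_i$$

holds as an identity in the symbols $g_i$. In that case $x_j$ solves the equation for $x_k$, so $x_k=x_j$ on every instance. We delete repeated steps in order, substituting $x_j$ for $x_k$. This takes polynomial time, and we assume it has been done.

Let $J=\{0,\dots,N\}$ and $\mathcal I=J\cup\{*\}$. For $i\in\mathcal I$ and $j\in J$, an instance gives numbers

$$f_i=f(x_i)-f(x_*),\qquad \ell_{ij}=f_j+\langle g_j,x_i-x_j\rangle,\qquad D_{ij}=D_h(x_i,x_j).$$

By (3), the function $D_h(\cdot,x_k)-D_h(\cdot,x_0)$ is affine with gradient $\sum_jH_{kj}g_j$. After division by $D_h(x_*,x_0)$, the numbers above are therefore feasible for the linear program

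$$
\begin{aligned}
\max_{f,\ell,D,c}\quad&\sum_{k\in J}\theta_kf_k\\
\text{s.t.}\quad&
\begin{cases}
D_{*0}\le1,\quad f_*=0,\\
f_j\ge0,\quad \ell_{jj}=f_j,\quad D_{jj}=0,&j\in J,\\
0\le f_i-\ell_{ij}\le D_{ij},&i\in\mathcal I,\ j\in J,\ i\ne j,\\
D_{ik}=D_{i0}+\sum_jH_{kj}\ell_{ij}+c_k,&i\in\mathcal I,\ 1\le k\le N.
\end{cases}
\end{aligned}
\tag{LP}
$$

This is essentially the relaxed PEP of [10,1], written in terms of divergences. Call a feasible point *strict* if $f_j>0$ for all $j\in J$ and $0<f_i-\ell_{ij}<D_{ij}$ for all $i\ne j$.

**Lemma 1 (Strict feasibility)** *(LP) has a strict feasible point.*

*Proof* Take $h=\frac12\|\cdot\|^2$ and $x_0=0$. By induction on $k$, we construct a smooth $f$ on $\mathbb R^{k+1}$ whose Hessian eigenvalues lie in a compact subset of $(0,1)$, and for which $g_0,\dots,g_k$ are linearly independent. For $k=0$, take $f(x)=(x-1)^2/4$.

Suppose $f$ has been constructed for $k-1$, and run step $k$. If $x_k=x_j$ for some $j<k$, then $g_k=g_j$, and linear independence shows that step $k$ repeats $j$. So $x_k$ is a new point.

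Choose a smooth, compactly supported $\chi$ that equals $1$ near $(x_k,0)$ and $0$ near each $(x_j,0)$ with $j<k$. Put

$$\tilde f(x,t)=f(x)+t^2/4+\eta\,t\,\chi(x,t).$$

For small $\eta>0$ the Hessian condition persists. The earlier points and gradients become $(x_j,0)$ and $(g_j,0)$. With $\eta'=\eta/(1+H_{kk}/2)$, the new point is $(x_k,-H_{kk}\eta')$ and its gradient is $(g_k,\eta')$. This completes the induction.

For $k=N$, independence of the gradients implies that $x_0,\dots,x_N,x_*$ are distinct. Since $f$ and $h-f$ are strictly convex, the instance gives a strict point. ∎

### 2.2 Lower bound through the entropy

Let $U$ be the convex hull of finitely many vectors $u^j\in\mathbb R^d_{>0}$, and define

$$F_U(x)=\max_{u\in U}\langle x,\log u\rangle.$$

Operations on vectors are coordinatewise. Up to sign, this is the entropy of a convex corner [14], and $h-F_U$ is a Bregman–Moreau envelope [15]. See also [12,13] for the construction of entropy-smooth functions.

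**Lemma 2 (Entropy-smooth functions)** *$F_U$ is convex and $1$-smooth relative to the Shannon entropy. For $x\in\operatorname{ri}\Delta_d$, we have $\nabla F_U(x)=\log u$ modulo constants, where $u$ is the unique point of $U$ with*

$$\langle x,u^j/u\rangle\le1\quad\text{for all }j. \tag{4}$$

*Proof* $F_U$ is a maximum of linear functions. The function

$$h(x)-F_U(x)=\min_{u\in U}\sum_ix_i\log(x_i/u_i)$$

is a partial minimum of a jointly convex function, so it is convex. For $x>0$, the maximization defining $F_U$ is strictly concave, and (4) is its optimality condition. Danskin's theorem gives the gradient. ∎

**Theorem 1 (The entropy is a worst kernel)** *For every mirror method $\mathsf M$,*

$$\tau_{\mathcal S}(\mathsf M)=\tau_{\mathcal Q}(\mathsf M)=\tau_{\mathcal A}(\mathsf M)=\operatorname{val}(\mathrm{LP})\in[0,\infty].$$

*Proof* A Shannon instance $f$ gives the von Neumann instance $X\mapsto f(\operatorname{diag}X)$, with the same iterates placed on the diagonal. Relative smoothness holds because $h(X)-h(\operatorname{diag}X)=D_h(X,\operatorname{diag}X)$ is convex. Hence

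$$\tau_{\mathcal S}\le\tau_{\mathcal Q}\le\tau_{\mathcal A}\le\operatorname{val}(\mathrm{LP}).$$

By Lemma 1 and convexity, strict points are dense in the feasible set. We fix one and show that $\tau_{\mathcal S}\ge\sum_k\theta_kf_k$.

*The instance.* Let $K$ be large and $\bar D=\max_iD_{i0}$. Take disjoint blocks of coordinates $A_i$, $i\in\mathcal I$, of sizes

$$|A_i|=\big\lceil e^{K(\bar D-D_{i0})}\big\rceil=w_ie^{K(\bar D-D_{i0})},\qquad 1\le w_i\le2.$$

Set $\ell_{i*}=0$. For $j\in\mathcal I$, let $u^j$ equal $e^{K\ell_{ij}}$ on $A_i$, and let $F=F_U$. For $k\in J$, let $x_k$ be the probability vector that is constant on each block and has block masses

$$x_k(A_i)=w_ie^{-KD_{ik}}/z_k.$$

The normalizing constant satisfies $1\le z_k\le2(N+2)$, and $x_0$ is uniform.

*The trajectory.* For $j\ne k$,

$$\langle x_k,u^j/u^k\rangle\le2\sum_{i\in\mathcal I}e^{-K(D_{ik}+\ell_{ik}-\ell_{ij})}.$$

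For $i=k$, the bracket in the exponent equals $f_k-\ell_{kj}>0$. For $i\ne k$, it exceeds $f_i-\ell_{ij}\ge0$. So (4) holds at $x_k$ with $u=u^k$ once $K$ is large.

Thus, modulo constants, $\nabla F(x_k)$ equals $K\ell_{ik}$ on $A_i$. On the same block,

$$\log x_k-\log x_0=-K(D_{ik}-D_{i0})+\text{const}=-\sum_jH_{kj}K\ell_{ij}+\text{const},$$

with constants independent of $i$. This is (3), so the $x_k$ are exactly the iterates of $\mathsf M$ on $F$.

*The ratio.* Since $u^*=1$, we have $F\ge0$. Every $u^j$ is at most $1$ on $A_*$. Hence the uniform distribution $x_*$ on $A_*$ is a minimizer with $F(x_*)=0$, and

$$D_h(x_*,x_0)=-\log x_0(A_*)\le K+\log(2N+4).$$

The mean of the $u^j$ is at least $e^{Kf_i}/(N+2)$ on $A_i$, so

$$F(x)\ge K\sum_if_i\,x(A_i)-\log(N+2).$$

Finally, $x_k(A_k)\to1$ as $K\to\infty$. It follows that $F(x_{\rm out})\ge K\sum_k\theta_kf_k-o(K)$, which proves the claim. ∎

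In particular, a bound on $\tau$ proved for a mirror method on the simplex holds for its matrix version and for every other kernel. By linear programming duality, it also has a proof that is a weighted sum of convexity inequalities, like the proof in [1].

## 3 Optimal rate through nested sets

We now allow arbitrary algorithms. Fix $\lambda_1,\dots,\lambda_N\ge0$. In its $k$-th oracle call, an algorithm chooses $x\in\operatorname{ri}C$ and $\lambda\in[0,\lambda_k]$. It receives $y$, $f(y)$ and $\nabla f(y)$, where

$$\nabla h(y)=\nabla h(x)-\lambda\nabla f(y).$$

The case $\lambda_k=0$ is the first-order oracle. The algorithm knows $h$, may be randomized, and may output any point of $C$.

**Theorem 2 (Optimality of BPPSG)** *Let $\Lambda=\sum_{k=1}^N(1+\lambda_k)$.*

*(a) On every instance, Algorithm 1 uses $N$ calls and satisfies $f(x_N)-f(x_*)\le D_h(x_*,x_0)/\Lambda$.*

*(b) For all integers $d\ge2$, $q\ge3$ and every algorithm making $N$ calls on $\Delta_d$ with the Shannon kernel, there is a convex, relatively $1$-smooth $f$ with*

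$$\mathbb E f(x_{\rm out})-\min f\ \ge\ \Big(1-\frac2q\Big)\frac{\log d-(N+1)\log(4Nq)}{\Lambda}-\log2.$$

From the uniform start, $D_h(x_*,x_0)\le\log d$. So for fixed $N$ and $\lambda_k$, the minimax error is $(1+o(1))\log d/\Lambda$ as $d\to\infty$, and the optimal dimension-free constant is exactly $1/\Lambda$. For general $L$, read $\Lambda=\sum_k(\lambda_k+1/L)$ and replace $\log 2$ by $L\log2$. With $\lambda_k=1/L$, part (a) is the bound stated in [1, Proposition 1].

*Proof* For (a), sum both inequalities of (2) with $u=x_*$, and use that $f$ does not increase along the iterates.

For (b), we reveal one piece of the function per call, in the manner of [16]. Put

$$K=\frac{\log d-(N+1)\log(4Nq)}{\Lambda}.$$

We may assume $K\ge\log2$, since otherwise the bound is negative.

*The instance.* Draw nested sets $\{1,\dots,d\}=S_0\supset S_1\supset\dots\supset S_{N+1}$. Each is uniform among the subsets of its predecessor with a prescribed size, where

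$$|S_{N+1}|=1,\qquad |S_N|=q,\qquad |S_{k-1}|\ge3Nq\,e^{(1+\lambda_k)K}|S_k|\quad(1\le k\le N).$$

Such sizes exist because $q(4Nq)^Ne^{\Lambda K}\le d$. For $1\le k\le N+1$, define

$$u^k=\begin{cases}1/2&\text{outside }S_{k-1},\\ 1&\text{on }S_{k-1}\setminus S_k,\\ e^{-K}&\text{on }S_k.\end{cases}$$

Let $F_k$ be the function of Lemma 2 for $u^1,\dots,u^k$. It depends only on $S_1,\dots,S_k$.

Take $f=F_{N+1}$. Its minimum is $-K$, attained at the vertex in $S_{N+1}$. Using $u^{N+1}$ in the maximum gives

$$f(x)-\min f\ge K-\log2-Kx(S_{N+1}). \tag{5}$$

*One call.* We claim that $f$ and $F_k$ give the same answer to a query $(x,\lambda)$ with $\lambda\le\lambda_k$ whenever

$$x(S_k)\le\tfrac13e^{-(1+\lambda_k)K}x(S_{k-1}). \tag{6}$$

Let $y$ be the answer for $F_k$, and let $u$ be the maximizer at $y$. Since $y\propto xu^{-\lambda}$ and $e^{-K}\le u\le1$, condition (6) gives

$$y(S_k)\le\tfrac12e^{-K}y(S_{k-1}\setminus S_k).$$

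For $j>k$, the vector $u^j-u^k$ vanishes outside $S_{k-1}$, equals $-1/2$ on $S_{k-1}\setminus S_k$, and is at most $1$ on $S_k$. Hence

$$\langle y,(u^j-u^k)/u\rangle\le-\tfrac12y(S_{k-1}\setminus S_k)+e^Ky(S_k)\le0.$$

So $u$ satisfies (4) at $y$ for all $j\le N+1$. Thus $f$ and $F_k$ have the same value and gradient at $y$, which proves the claim.

*All calls.* Simulate the algorithm by answering call $k$ with $F_k$. Its $k$-th query then depends only on its random seed and on $S_1,\dots,S_{k-1}$. By Markov's inequality, (6) fails at that call with probability at most $1/(Nq)$. With probability at least $1-1/q$, the simulation therefore agrees with the run on $f$.

The simulated output $\tilde x$ satisfies $\mathbb E\tilde x(S_{N+1})\le1/q$. Since the error is always nonnegative, (5) bounds its expectation from below by

$$(1-1/q)(K-\log2)-K/q\ \ge\ (1-2/q)K-\log2.$$

Some realization of the sets achieves this bound. ∎

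## 4 Undecidability through averaging

In this section, all mirror steps are explicit and the output is the last point. Let $n$ be the number of gradient evaluations of a method. Theorem 2 and the diagonal embedding give $\tau_{\mathcal Q}\ge\tau_{\mathcal S}\ge1/n$. We show that it is hard to tell a nearly optimal method from a very poor one.

**Theorem 3 (Limits of PEP)** *Fix a rational $\delta\in(0,1/2]$.*

*(a) From a Turing machine, one can compute a fixed-step method with $\tau_{\mathcal Q}\ge1/\delta$ if the machine halts, and $\tau_{\mathcal Q}\le(1+\delta)/n$ otherwise.*

*(b) From a graph, one can compute in polynomial time a fixed-step method with $\tau_{\mathcal S}\ge1/\delta$ if the graph is 3-colorable, and $\tau_{\mathcal S}\le(1+\delta)/n$ otherwise.*

The method reads a strategy for a game from the gradients. It moves to a bad point if the strategy wins, and then runs mirror descent. We prove both parts together. For (b), all matrices below are diagonal.

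Write $\operatorname{tr}=\operatorname{Tr}/d$ and multiply density matrices by $d$. Then $x_0=I$, $\operatorname{tr}X=1$, and $h(X)=\operatorname{tr}X\log X$ up to a constant. The bounds (1) hold with $\operatorname{tr}$ in place of $\operatorname{Tr}$. We use the inner product $\operatorname{tr}AB$, its norm $\|\cdot\|_2$, and the operator norm $\|\cdot\|_\infty$. Put

$$A^\circ=A-(\operatorname{tr}A)I,\qquad \mathcal E(A)=e^A/\operatorname{tr}e^A,\qquad A\circ B=(AB+BA)/2.$$

A *signal* is a traceless Hermitian matrix. Gradients are signals, and $\nabla h(\mathcal E(A))=A^\circ$. From now on, $C$ denotes computable absolute constants.

### 4.1 Games

A game consists of a finite question set $V$, answers $1,\dots,k$, a rational distribution $\mu$ on $V^2$, and a predicate $\mathrm{win}(v,v',a,a')\in\{0,1\}$. Put $w=\mu\cdot\mathrm{win}$. The *value* of the game is

$$\sup\sum w(v,v',a,a')\operatorname{tr}(P^v_aP^{v'}_{a'}),$$

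over all dimensions and all orthogonal projections with $\sum_aP^v_a=I$ for each $v$.

For (a), we use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [17] in its tracial form: *from a Turing machine, one can compute a game whose value is $1$ if the machine halts and at most $1/2$ otherwise.* Goldbring and Hart [18] used this form to obtain uncomputability of suprema of traces.

For (b), let $\mu$ be uniform on the edges of the graph, let $k=3$, and let the predicate be $a\ne a'$. Over diagonal projections, the value is the largest fraction of properly colored edges.

In both cases the value is either $1$ or at most $1-\gamma$ for a known $\gamma>0$. In (b), $1/\gamma$ is the number of edges.

**Lemma 3 (Trace polynomial)** *Let $m=3k|V|$. One can compute a function $\Phi(Z_1,\dots,Z_m)$, the trace of a polynomial in the product $\circ$, with the following properties.*

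- *If the value is at most $1-\gamma$, then $\Phi\le1-3\gamma/4$ on all Hermitian inputs.*
- *If the value is $1$, there are orthonormal signals $B_i$ with $B_i^2=I$ and $\Phi(B)\ge1-\gamma/4$.*

*Proof* Name the variables $Z_{va},Z'_{va},Z''_{va}$, and set

$$Y_v=\sum_a\tfrac a2\big(I+(Z_{va}\circ Z'_{va})\circ Z''_{va}\big).$$

Let $\pi(t)=\prod_{a=1}^k(t-a)$, and let $e_a(t)=\pi(t)/((t-a)\pi'(a))$ be the Lagrange polynomials. Define

$$\Phi=\sum w\operatorname{tr}\big(e_a(Y_v)\circ e_{a'}(Y_{v'})\big)-\frac{20k^6}{\gamma}\,\omega^2,\qquad \omega^2=\sum_v\operatorname{tr}\pi(Y_v)^2.$$

If $b$ is an answer nearest to $t\in\mathbb R$, then $|e_a(t)|\le2|\pi(t)|$ for $a\ne b$. Since $\sum_ae_a=1$, also $|e_b(t)-1|\le2k|\pi(t)|$. Rounding the eigenvalues of $Y_v$ thus gives projections $P^v_a$ that sum to $I$ and satisfy $\|e_a(Y_v)-P^v_a\|_2\le2k\omega$.

As $\sum w\le k^2$, the first sum in $\Phi$ exceeds the value of the game by at most

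$$k^2(4k\omega+4k^2\omega^2)\le\gamma/4+20k^6\omega^2/\gamma.$$

This proves the first claim.

For the second, choose projections that achieve at least $1-\gamma/4$. Let $r_{va},r'_{va}$ be independent uniform signs, viewed as diagonal matrices on their sample space. Take

$$Z_{va}=(2P^v_a-I)\otimes r_{va}r'_{va},\qquad Z'_{va}=I\otimes r_{va},\qquad Z''_{va}=I\otimes r'_{va}.$$

These are orthonormal traceless involutions, and $Y_v=\sum_aaP^v_a\otimes I$. ∎

### 4.2 Arithmetic with mirror and averaging steps

A *circuit* acts on signals through rational linear combinations and the two gates

$$\operatorname{sq}(A)=(A^2)^\circ,\qquad \operatorname{cu}(A)=(\operatorname{tr}A^2)A.$$

Inputs $Z=(Z_1,\dots,Z_m)$ are *admissible* if $\|Z_i\|_\infty\le9$ for all $i$.

**Lemma 4 (Threshold circuit)** *Given a rational $\eta\in(0,1)$, one can compute a circuit with output $\Psi(Z)Z_1$, where $\Psi$ is scalar, such that:*

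- *if the value is at most $1-\gamma$, then $0\le\Psi\le\eta$ on admissible inputs;*
- *if the value is $1$, then $\Psi(B)\ge1$ for the signals of Lemma 3.*

*In case (b), the construction takes polynomial time, and on admissible inputs all gate norms are at most exponential in a polynomial of the input length.*

*Proof* Polarizing $\operatorname{sq}$ gives $(A\circ B)^\circ$. Apply repeatedly the identities

$$A\circ B=(A\circ B)^\circ+(\operatorname{tr}AB)I,\qquad 4\operatorname{tr}AB=\operatorname{tr}(A+B)^2-\operatorname{tr}(A-B)^2.$$

They express $\Phi$ as a polynomial in finitely many numbers $a_l=\operatorname{tr}A_l^2$, where each signal $A_l$ is computed by a circuit.

Polarizing $\operatorname{cu}$ gives the symmetric trilinear map

$$\mathcal T(A,B,G)=(\operatorname{tr}AB)G+(\operatorname{tr}AG)B+(\operatorname{tr}BG)A.$$

Direct expansion shows that

$$4\mathcal T(A,\operatorname{cu}(A),B)-\mathcal T(A,A,\mathcal T(A,A,B))=3(\operatorname{tr}A^2)^2B.$$

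So a circuit can multiply any signal by $a_l^2$, and hence by any rational polynomial in the $a_l^2$.

The $a_l$ are bounded on admissible inputs. The binomial series for $\sqrt t$ about $1$, truncated at degree $q$, has error $O(q^{-1/2})$ on $[0,1]$. After rescaling, we can therefore replace each $a_l$ by a polynomial in $a_l^2$ and obtain $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le\gamma/8$ on admissible inputs.

Let $M$ bound $|\tilde\Phi|$ there, and put

$$\Psi=\Big(\frac{\tilde\Phi+M}{1-\gamma/2+M}\Big)^r,$$

with an integer $r\ge 8(M+1)\gamma^{-1}\log(1/\eta)$ of that order. Lemma 3 gives both claims.

In case (b), $k=3$. The polynomial in the $a_l$ then has bounded degree, polynomially many terms and polynomially bounded coefficients, and $a_l\le C$. So $q$, $M$ and $r$ are polynomial. Successive multiplications, using Horner's rule, give a circuit of polynomial size with the stated bound on its gates. ∎

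We implement the gates by finite differences, a standard device in approximation by neural networks [19].

**Lemma 5 (Simulation)** *Suppose a circuit has output $W_0$ and all its gates have operator norm at most $M\ge9$ on admissible inputs. Given a rational $\eta\in(0,1)$, one can compute mirror and averaging steps, not involving $f$, that map the points $\mathcal E(Z_i)$ to $\mathcal E(W)$ for a signal $W$ with*

$$\|W-W_0\|_p\le\eta\max_i\|Z_i\|_p,\qquad p\in\{2,\infty\},$$

*on all admissible inputs in all dimensions. The time is polynomial in $\log M$ and the lengths of $\eta$ and of the circuit.*

*Proof* Represent a signal $A$ by the point $\mathcal E(A)$. Since $\nabla h(x_0)=0$, mirror steps implement arbitrary rational linear combinations. An averaging step implements

$$\sigma(A)=\varphi(A-cI)^\circ,\qquad c=\log\operatorname{tr}e^A,\qquad \varphi(t)=\log\frac{1+e^t}{2}.$$

We have $\varphi(t)=t/2+t^2/8+O(t^4)$. For $\|A\|_\infty\le1$, we also have $c=(\frac12+O(\|A\|_\infty))\operatorname{tr}A^2$. Consequently,

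$$\big\|\sigma(A)-\tfrac12A-\tfrac18\operatorname{sq}(A)+\tfrac18\operatorname{cu}(A)\big\|_p\le C\|A\|_\infty^3\|A\|_p.$$

For $0<\varepsilon\le1/(M+1)$ and $\|A\|_\infty\le M+1$, the expressions

$$4\varepsilon^{-2}\big(\sigma(\varepsilon A)+\sigma(-\varepsilon A)\big),\qquad 4\varepsilon^{-3}\big(\varepsilon A-\sigma(\varepsilon A)+\sigma(-\varepsilon A)\big)$$

therefore approximate $\operatorname{sq}(A)$ and $\operatorname{cu}(A)$ within $C\varepsilon M^3\|A\|_p$.

On this ball, every exact gate vanishes at zero and is $\Theta$-Lipschitz in both norms, for a number $\Theta$ of polynomial bit length. Enlarge $\Theta$ so that the approximation error is at most $\Theta\varepsilon\|A\|_p$.

Put $z_p=\max_i\|Z_i\|_p$. By induction, exact gate $j$ has norm at most $\Theta^jz_p$, and its simulation has error at most $\varepsilon(3\Theta)^jz_p$. Choose $\varepsilon$ so that $\varepsilon(3\Theta)^j\le\eta/9$ for every gate. All simulated gates then stay in the ball, as the induction requires. ∎

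### 4.3 The method

Gradients need not be bounded, so we clip them. For a signal $G$, define

$$P=\tfrac12(I+\mathcal E(-G)),\qquad \operatorname{clip}(G)=\tfrac12(I+\mathcal E(-\log P)).$$

This uses only mirror and averaging steps. With $c=\log\operatorname{tr}e^{-G}$ and $b=\operatorname{tr}P^{-1}\ge1$, we have

$$\operatorname{clip}(G)=\chi(G),\qquad \chi(t)=\frac12+\frac1{b(1+e^{-t-c})}.$$

Thus $1/2\le\chi\le3/2$, and $\log\chi$ is $\frac12$-Lipschitz.

Set

$$\alpha=20m^2/\delta,\qquad \beta=20m,\qquad T=\lceil4m/\delta\rceil,\qquad K=8T+6.$$

The accuracy $\eta$ is fixed in the proof below.

> **Algorithm 2: The method associated with a game**
>
> 1. Put $y_0=I$, $G_0=0$ and $G_1=-\alpha\nabla f(y_0)$.
> 2. For $i=1,\dots,m$, put $y_i=\operatorname{clip}(G_i)$ and $Z_i=8\nabla h(y_i)$. If $i<m$, also put $G_{i+1}=2G_i-G_{i-1}-\beta(\nabla f(y_i)-\nabla f(y_0))$.
> 3. Compute the approximation $W$ of $\Psi(Z)Z_1$ given by Lemmas 4 and 5, both with accuracy $\eta$.
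> 4. Put $v_0=\mathcal E(-KW)$ and $v_{j+1}=v_j^+$ for $j<T$. Output $v_T$.

This is a fixed-step method with $n=m+T$. The $Z_i$ are always admissible, because $8\log3<9$.

Write $R=D_h(x_*,I)$. Since $R$ can be arbitrarily small, we need the signals to be small with it.

**Lemma 6 (Size of the signals)** *On every instance, every signal $A$ with $\|A\|_\infty\le2$ satisfies*

$$D_h(x_*,\mathcal E(A))\le(1+\|A\|_\infty)R+2\sqrt R\|A\|_2+2\|A\|_2^2. \tag{7}$$

*Moreover, $\|Z_i\|_2\le\Gamma\sqrt R$ for all $i$, where $\Gamma=\alpha(C\beta)^m$.*

*Proof* Let $S=\sqrt{x_*}-I$, so that $\|S\|_2^2\le R$ by (1). Then

$$D_h(x_*,\mathcal E(A))=R-\operatorname{tr}((2S+S^2)A)+\log\operatorname{tr}e^A.$$

Hölder's inequality and the bound $e^t\le1+t+2t^2$ on $[-2,2]$ give (7).

For Hermitian $G$, define

$$\nu(G)=\min_{c\in\mathbb R}\operatorname{tr}\min\{(G-cI)^2,1\}.$$

By the Eckart–Young theorem, $\nu(G)$ is also the minimum of $\|G'\|_2^2+\operatorname{rank}(G'')/d$ over decompositions $G=cI+G'+G''$. Hence

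$$\nu(G+\tilde G)\le2\nu(G)+2\nu(\tilde G),\qquad \nu(tG)\le\max(1,t^2)\,\nu(G).$$

The range and Lipschitz constant of $\log\chi$ give $\|Z_i\|_2^2\le81\nu(G_i)$.

Put $Z_0=0$. The scalar inequality $\min(|\log t|,1)\le3|\sqrt t-1|$, followed by (1), (2) and (7), yields

$$\nu(\log y_i^+)\le9\big\|\sqrt{y_i^+}-I\big\|_2^2\le18\big(D_h(x_*,y_i^+)+R\big)\le C(R+\|Z_i\|_2^2).$$

Since $\nabla f(y_i)=Z_i/8-(\log y_i^+)^\circ$, we obtain $\nu(\nabla f(y_i))\le C(R+\nu(G_i))$. Therefore

$$\nu(G_1)\le C\alpha^2R,\qquad \nu(G_{i+1})\le C\beta^2\big(R+\nu(G_i)+\nu(G_{i-1})\big).$$

The claim follows by induction. ∎

### 4.4 Proof of Theorem 3

Choose $\eta=\delta/(360K\Gamma)$, with $\Gamma\ge1$ rational. Algorithm 2 is computable from the game. In case (b), Lemmas 4 and 5 show that this takes polynomial time.

*Suppose the value is at most $1-\gamma$.* On every instance, Lemmas 4 and 5 give $\|W\|_p\le2\eta\max_i\|Z_i\|_p$. With Lemma 6, this yields

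$$\|KW\|_\infty\le\delta/20,\qquad \|KW\|_2\le(\delta/20)\sqrt R.$$

By (7), $D_h(x_*,v_0)\le(1+\delta/4)R$. Summing (2) and using $n\le(1+\delta/4)T$, we get

$$f(v_T)-f(x_*)\le\frac{(1+\delta/4)R}{T}\le\frac{(1+\delta)R}{n}.$$

*Suppose the value is $1$.* Take the signals $B_i$ of Lemma 3 and set

$$s=\tanh\tfrac18,\qquad \xi=\operatorname{artanh}(4s),\qquad \kappa=\frac{\xi}{s\beta},\qquad \rho=\frac{s\beta}{\alpha}.$$

Then $4\le\xi/s\le5$, so $\frac1{5m}\le\kappa\le\frac1{4m}$. Also $\rho\le3\delta/(20m)$.

Let $t_i(X)=\operatorname{tr}(B_iX)$ for $1\le i\le m$, and let $t_0=t_{m+1}=0$. We use Nesterov's quadratic chain [20],

$$f(X)=\frac\kappa2\sum_{i=0}^m\big(t_i(X)-t_{i+1}(X)\big)^2-\kappa\rho\,t_1(X).$$

Its second derivative in a direction $S$ is at most $4\kappa m(\operatorname{tr}|S|)^2\le(\operatorname{tr}|S|)^2$. By (1), it is $1$-smooth relative to $h$.

The gradient of $f$ vanishes at the positive definite matrix

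$$x_*=I+\rho\sum_{i=1}^m\Big(1-\frac i{m+1}\Big)B_i.$$

Here $f(x_*)\le f(I)=0$ and $0<R\le\|x_*-I\|_2^2\le m\rho^2$.

For a traceless involution $B$, the definition of clipping gives $\operatorname{clip}(\xi B)=I+sB$, and $8\nabla h(I+sB)=B$. Moreover $G_1=\xi B_1$. With $B_0=0$, we have for $i<m$

$$\beta\big(\nabla f(I+sB_i)-\nabla f(I)\big)=\xi(2B_i-B_{i-1}-B_{i+1}).$$

By induction, $G_i=\xi B_i$ and $Z_i=B_i$ for all $i$. Hence $\Psi=\Psi(B)\ge1$.

On the whole domain, $\|\nabla f\|_\infty\le\kappa(4m+\rho)\le2$. Since $K\eta\le1$, the output has the form

$$v_T=\mathcal E(-K\Psi B_1+A),\qquad \|A\|_\infty\le2T+1.$$

The point $\mathcal E(G)$ maximizes $\operatorname{tr}(GX)-h(X)$. Compare $v_T$ with $I-B_1$, using $h(I-B_1)=\log2$ and $h(v_T)\ge0$. This gives

$$K\Psi\,(1+t_1(v_T))\le2\|A\|_\infty+\log2\le K/2.$$

Thus $t_1(v_T)\le-1/2$, and so $f(v_T)\ge\kappa/8$. We conclude that

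$$\frac{f(v_T)-f(x_*)}{R}\ge\frac1{40m^2\rho^2}\ge\frac1\delta.\qquad∎$$

**Corollary 1 (No complete system of certificates)** *Fix $\delta$ as in Theorem 3. For every sound proof system with algorithmically checkable proofs, there is a fixed-step method with $\tau_{\mathcal Q}\le(1+\delta)/n$ for which the system cannot prove even $\tau_{\mathcal Q}<1/\delta$. Unless $\mathrm{NP}=\mathrm{coNP}$, the same holds for $\tau_{\mathcal S}$ and proofs of polynomial length that are checkable in polynomial time.*

*Proof* Otherwise Theorem 3 would make the non-halting machines recursively enumerable, or would place non-3-colorability in NP. ∎

The methods in Theorem 3 are artificial and have large coefficients of both signs. The theorem rules out a general PEP procedure, but individual methods with averaging may still admit tight analyses. Our entropy results concern the simplex and the density matrices, and we make no claim for the unnormalized entropy on the orthant.
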